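# Lower bounds for estimating latent correlations when the order of the levels is unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the latent Gaussian copula model, the correlation $\sigma$ behind ordinal data can be estimated at the root-$n$ rate. The available estimators rely on knowing the order of the levels. We determine what is lost without the order, for variables with $p$ equiprobable levels and $|\sigma|$ bounded away from one. The minimax error for $|\sigma|$ has order $\min\{1,p^{1/4}/\sqrt n\}$ for an unordered and a continuous variable, and $\min\{1,\sqrt{p/n}\}$ for two unordered variables.

In the second case there is a sharp threshold as $p\to\infty$. If $\limsup n\sigma^2/p<1$, randomly labelled data are contiguous to independent data. If $\liminf n\sigma^2/p>1$, then $|\sigma|$ can be estimated with vanishing relative error. The lower bound covers sparse tables, where the second moment of the likelihood ratio can diverge. There it is proved by an entropy recursion.

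*Keywords:* Contiguity, contingency tables, Gaussian copula model, Kesten–Stigum threshold, minimax lower bounds, nominal data, strong data processing

## 1 Introduction

Surveys and medical records contain many categorical variables, such as occupations and diagnostic codes, whose levels may reflect a latent scale but come in no known order. Estimating a normal correlation by scoring such levels is an old idea (Lancaster, 1957).

Work on the latent Gaussian copula model takes the order as given. Fan et al. (2017) inverted Kendall's $\tau$ for binary and continuous data. Quan, Booth and Wells (2018) extended this to $p$-level ordinal and continuous data. For fixed $p$ they bounded the entrywise error in dimension $d$ by a multiple of $\sqrt{\log(dp)/n}$. In their prostate cancer study they removed the one nominal variable before fitting. Feng and Ning (2019), Dey and Zipunnikov (2022) and Göbler et al. (2022) treat general ordinal pairs, again with a known order. Wermuth (2025) maximizes a rank correlation over the orderings of a fixed set of levels.

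We ask how much of the guarantee of Quan et al. can be kept, by any method, once the order is removed. We use the equiprobable cutoffs of their first simulation scenario and assume that $|\sigma|$ is bounded away from one. With a known order, the error is $O(n^{-1/2})$ uniformly in $p$. We show that an unknown order costs a factor $p^{1/4}$ against a continuous variable, and that two unknown orders cost $p^{1/2}$, until the error reaches constant order. Our main result gives the exact constant in the second case: as $p\to\infty$, the critical number of observations per level is $1/\sigma^2$.

A sparse table is a bipartite random graph, and $n\sigma^2=p$ is its Kesten–Stigum bound. For symmetric block models this bound is the detection threshold with two communities (Mossel, Neeman and Sly, 2015), and with three or four at large degree (Mossel, Sly and Sohn, 2023, 2024). With five or more it can be beaten (Banks et al., 2016). Our table has $p$ latent types on each side, yet the bound is exact at every degree.

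Two earlier results are closest. The Kesten–Stigum bound is tight for Gaussian variables on trees (Mossel, Roch and Sly, 2013). For a fixed finite number of types, impossibility of recovering the types implies contiguity (Mossel, Sly and Sohn, 2024). Neither covers our setting, in which the kernel is unbounded and every type occurs exactly once.

Section 2 defines the model and states the tools we borrow. Section 3 gives the estimators and the main theorems. Section 4 explains the lower bounds, and Section 5 concludes. Proofs are in the appendix.

## 2 Background

### 2.1 The latent Gaussian copula model with unordered levels

Let $(Z,W)$ be standard bivariate normal with correlation $\sigma$. Two assumptions are in force throughout.

*Assumption 1 (bounded correlation).* $|\sigma|\le1-\delta$ for a fixed $\delta\in(0,1/2]$.

*Assumption 2 (equiprobable levels).* The cutoffs are $\Delta^l=\Phi^{-1}(l/p)$ for $0\le l\le p$, where $p\ge2$.

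Write $\ell(z)=l$ when $z$ lies in the cell $(\Delta^{l-1},\Delta^l]$.

**Definition 1.** In the *nominal–continuous model* we observe $n$ independent copies of $(X,Y)$. Here $X=\pi_1(\ell(Z))$ for an unknown permutation $\pi_1$ of $[p]=\{1,\dots,p\}$, and $Y$ is an unknown strictly increasing function of $W$. In the *nominal–nominal model*, $Y=\pi_2(\ell(W))$ instead, for a second unknown permutation $\pi_2$.

We call the permutations *labellings*. Reversing a labelling changes the sign of $\sigma$, so the target is $|\sigma|$. Let $P_\sigma$ be the law of the sample when the labellings are independent and uniform, with $Y=W$ in the nominal–continuous model. Under $P_0$ the labellings play no role.

If the order is known, one can merge the levels into two at the cutoff $\Delta^{\lfloor p/2\rfloor}\in[-1/2,0]$. The estimator of Fan et al. (2017) then has error $O(n^{-1/2})$ uniformly in $p$. The dependence on $p$ below is therefore due to the unknown order.

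### 2.2 The Gaussian kernel and permutation inequalities

Let $\gamma$ be the standard normal law, $\phi$ its density, $H_j$ the orthonormal Hermite polynomials, and $s=\sqrt{1-\sigma^2}$. The density of $(Z,W)$ relative to $\gamma\otimes\gamma$ is the symmetric kernel
$$K(u,v)=\frac{\phi((v-\sigma u)/s)}{s\,\phi(v)}=\sum_{j\ge0}\sigma^jH_j(u)H_j(v).$$
Put $Tg(u)=\int K(u,v)g(v)\,\gamma(dv)$. With $h_j(x)=E[H_j(Z)\mid\ell(Z)=x]$, the discrete version of $K$ is
$$\bar K(x,y)=p^2P\{\ell(Z)=x,\ \ell(W)=y\}=\sum_{j\ge0}\sigma^jh_j(x)h_j(y).$$
We write $\bar K_r$ when the correlation is $r$. Norms, traces and kernel products on finite sets refer to the uniform probability.

Let $D(\cdot\|\cdot)$ be the Kullback–Leibler divergence. Put
$$\Lambda(x)=x\log x-x+1,$$
a convex function with $\Lambda(x)\ge(\sqrt x-1)^2$. For $g\ge0$ with $c=\int g\,d\gamma>0$, let
$$\operatorname{Ent}(g)=\int c\,\Lambda(g/c)\,d\gamma=\int\Lambda(g)\,d\gamma-\Lambda(c).$$
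For sequences of laws, $P\triangleleft Q$ (*contiguity*) means that $Q(E_p)\to0$ implies $P(E_p)\to0$. It holds whenever $D(P\|Q)$ or $\chi^2(P\|Q)$ is bounded.

We use four known facts. The first two are in Bakry, Gentil and Ledoux (2014, Chapter 5).

**(F1) Hypercontractivity.** $\|H_j\|_4\le3^{j/2}$ and $E[f(Z)g(W)]\le\|f\|_{1+|\sigma|}\|g\|_{1+|\sigma|}$.

**(F2) Entropy contraction.** $\operatorname{Ent}(Tg)\le\sigma^2\operatorname{Ent}(g)$.

**(F3)** (Carlen, Lieb and Loss, 2006.) For $G\ge0$ on $[p]^2$ and a uniform permutation $\pi$,
$$E\prod_xG(x,\pi x)\le\prod_x\|G(x,\cdot)\|_2 .$$

**(F4)** (Han and Niles-Weed, 2024, Section 1.2.) A positive semidefinite doubly stochastic $p\times p$ matrix $A$ with eigenvalues $1=\lambda_1>\lambda_2\ge\cdots$ satisfies
$$\frac{p^p}{p!}\operatorname{per}A\le\prod_{i\ge2}(1-\lambda_i)^{-1}.$$
If $R_1,\dots,R_p$ are discrete laws with average $\bar R$ and $A_{ll'}=p^{-1}\sum_rR_l(r)R_{l'}(r)/\bar R(r)$, then $A$ is positive semidefinite and doubly stochastic. The left side then equals $1+\chi^2\big(E_\pi\bigotimes_aR_{\pi(a)}\,\big\|\,\bar R^{\otimes p}\big)$.

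## 3 Methodology

The estimators of this section show that our lower bounds are sharp. They adapt two standard devices: collision counts from uniformity testing (see Paninski, 2008), and cycle counts from block models (Mossel, Neeman and Sly, 2015; Banerjee, 2018).

### 3.1 Bridge functions for nominal data

**Lemma 3.1.** Let $(X_i,Y_i)$, $i\le n$, be i.i.d. on $[p]\times[q]$, $2\le q\le p$, with uniform margins and density $1+B$ relative to the uniform law. Put
$$U=\frac1{n(n-1)}\sum_{i\ne i'}\big(p\mathbf 1\{X_i=X_{i'}\}-1\big)\big(q\mathbf 1\{Y_i=Y_{i'}\}-1\big).$$
If $n\ge\sqrt{pq}$, then $E\big|\sqrt{U_+}-\|B\|_2\big|\le C(pq)^{1/4}/\sqrt n$ for an absolute constant $C$.

For nominal–nominal data we apply this with $q=p$. For nominal–continuous data we take $q=2$ and use the $n'=\lfloor n/2\rfloor$ pairs $(X_i,\operatorname{sign}(Y_i-Y_{i+n'}))$. In both cases $F(|\sigma|)=\|B\|_2$ is a bridge function that depends on neither the labellings nor the marginal transformation.

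**Lemma 3.2.** Both bridge functions are continuous and vanish at zero. They satisfy $F(r')-F(r)\ge c(r'-r)$ for $0\le r\le r'<1$, with an absolute constant $c>0$.

Our first estimator is $\hat r_1=F^{-1}\big(\min\{\sqrt{U_+},F(1-\delta)\}\big)$.

### 3.2 A cycle estimate for two nominal variables

Put $m=(n-n^{2/3})/p$ and $k=\max\{2,\lceil\log\log p\rceil\}$. Draw an independent Poisson number with mean $mp$, and let $N$ be the table of that many observations. If the number exceeds $n$, use all $n$ observations.

Set $\tilde N_{ab}=pN_{ab}/m-1$. Let $V$ be the average of
$$\prod_{i=1}^k\tilde N_{a_ib_i}\tilde N_{a_{i+1}b_i},\qquad a_{k+1}=a_1,$$
over all sequences of distinct rows $a_1,\dots,a_k$ and distinct columns $b_1,\dots,b_k$. Our second estimator is
$$\hat r_2=\max\{V_+^{1/(2k)},\,m^{-1/2}\}.$$

### 3.3 Theoretical results

Let $\mathcal R=\inf_{\hat r}\sup E\big|\hat r-|\sigma|\big|$, where the supremum is over $\sigma$, the labellings and the marginal transformation.

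**Theorem 3.1.** Under Assumptions 1 and 2, for all $n\ge1$ and $p\ge2$, and up to absolute constants,
$$\mathcal R\asymp\begin{cases}\min\{1,\ p^{1/4}/\sqrt n\}&\text{in the nominal–continuous model},\\ \min\{1,\ \sqrt{p/n}\}&\text{in the nominal–nominal model}.\end{cases}$$

Thus no bound logarithmic in $p$ is possible without the order, even for $d=2$. These are also the rates for testing uniformity on $2p$ and $p^2$ points against arbitrary alternatives. Here the relabellings of a one-parameter family already force them.

**Theorem 3.2.** Consider the nominal–nominal model under Assumptions 1 and 2. Let $p\to\infty$, with $n$ and $\sigma$ depending on $p$. If $\limsup n\sigma^2/p<1$, then $P_\sigma\triangleleft P_0$.

**Theorem 3.3.** In the same model and under the same assumptions, let $p\to\infty$ and $n\ge p$. Then, uniformly over $\sigma$ and the labellings,
$$\frac{\hat r_2}{\max\{|\sigma|,\sqrt{p/n}\}}\to1\quad\text{in probability}.$$

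Below the threshold, every test of independence whose level tends to zero has power tending to zero under $P_\sigma$. Above it, comparing $\hat r_2$ with $(1+\epsilon)\sqrt{p/n}$ for small $\epsilon$ gives a consistent test. For estimation the consequence is as follows.

**Corollary 3.1.** In the nominal–nominal model with equiprobable levels, fix $0<|\sigma|<1$. Let $p\to\infty$ and $n/p\to m_0\in(0,\infty)$.

- If $m_0\sigma^2>1$, then $\hat r_2\to|\sigma|$ in probability for all labellings.
- If $m_0\sigma^2<1$, every estimator that tends to zero in probability under independence also does so at $\sigma$, for some sequence of labellings.

## 4 Lower bounds for dense and sparse tables

### 4.1 Small correlations

When $\sigma$ is small, the second moment of the likelihood ratio suffices.

**Lemma 4.1.**

(a) In the nominal–continuous model, $\chi^2(P_\sigma\|P_0)\le1$ if $|\sigma|\le\frac14\min\{1,p^{1/4}/\sqrt n\}$.

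(b) In the nominal–nominal model, $\chi^2(P_\sigma\|P_0)\le1$ if $|\sigma|\le\frac1{12}\min\{1,\sqrt{p/n}\}$.

(c) For each $\lambda\in(0,1)$ there are $\sigma_0>0$ and $C$ such that, in the nominal–nominal model, $\chi^2(P_\sigma\|P_0)\le C$ whenever $|\sigma|\le\sigma_0$ and $n\sigma^2\le\lambda p$.

Some restriction on $\sigma$ is needed in (c). For fixed $|\sigma|>1/3$, the divergence $\chi^2(P_\sigma\|P_0)$ tends to infinity whenever $n/p$ has a positive limit, however small (Appendix A3).

### 4.2 Sparse tables

Fix $m>0$, the mean count per level. We compare three laws for a $p\times p$ table with conditionally independent entries.

- Under $Q$, $N_{ab}\sim\operatorname{Poi}(m/p)$.
- Under $P^{\rm perm}$, $N_{ab}\sim\operatorname{Poi}(m\bar K(x_a,y_b)/p)$, where $(x_a)$ and $(y_b)$ are independent uniform permutations of $[p]$.
- Under $P^{\rm iid}$, the latent values $u_1,\dots,u_p,v_1,\dots,v_p$ are independent standard normals and
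$$N_{ab}\sim\operatorname{Poi}(mK(u_a,v_b)/p).\tag{1}$$

The law $P^{\rm perm}$ is the nominal–nominal model with a Poisson sample size. The law $P^{\rm iid}$ is a bipartite random multigraph with Gaussian positions.

**Lemma 4.2.** For fixed $m$ and under Assumptions 1 and 2, $P^{\rm perm}\triangleleft P^{\rm iid}$ as $p\to\infty$.

**Theorem 4.1.** If $|\sigma|\le1-\delta$ and $m\sigma^2\le\lambda<1$, then $D(P^{\rm iid}\|Q)\le C(m,\delta,\lambda)$ for every $p$.

We bound the information about one latent value by roughly $m\sigma^2$ times the information about a neighbour, plus a term of order $1/p$. Recursions of this kind are known on trees (Külske and Formentin, 2009; Gu and Polyanskiy, 2023). To run one on the graph itself, we reveal a few more latent values at each step, in the spirit of pinning (Montanari, 2008; Coja-Oghlan et al., 2018).

The cost of the revealed values grows linearly with the number of steps, while the contraction is geometric. The information is therefore $O(1/p)$ per row and $O(1)$ in total. A family of weights handles the unbounded kernel.

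## 5 Conclusion and Discussion

For equiprobable levels and correlations bounded away from $\pm1$, the mild dependence on $p$ in ordinal estimation comes from knowing the order. Without the order, the root-$n$ rate survives for fixed $p$, but its constant grows polynomially in $p$. For two unordered variables with many levels, the boundary between detectable and undetectable correlation is $n\sigma^2=p$. At $\sigma=0.3$ this is about eleven observations per level.

The lower bounds carry over to any class of cutoffs that contains the equiprobable ones. The upper bounds are proved only for equiprobable cutoffs. We have not treated the critical case $n\sigma^2/p\to1$ or two variables with different numbers of levels.

## Appendix

By symmetry we take $\sigma\ge0$. Note that $\delta\le s^2\le1$.

### A1. Bounds on the discrete kernel

First,
$$\varepsilon_p:=\sum_{l=1}^p\operatorname{Var}(Z\mid\ell(Z)=l)\to0.\tag{2}$$
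By symmetry it is enough to consider the cells that meet $(0,\infty)$. Number them $i=0,1,\dots$ from the top. The variable $-\log(1-\Phi(Z))$ is standard exponential, and its conditional variance on cell $i$ is at most $\min\{1,i^{-2}\}$. The derivative of $Z$ with respect to this variable is the Mills ratio $(1-\Phi(Z))/\phi(Z)$. This ratio is uniformly bounded on these cells, and its supremum on cell $i$ tends to zero for fixed $i$. Dominated convergence gives (2).

Hence $\|h_1\|_2^2=1-\varepsilon_p/p\to1$. This quantity is positive for each $p\ge2$, so it is bounded below by an absolute constant.

Let $B=\bar K-1$. It is the compression of $T$ to centred step functions, and $B\succeq\sigma h_1\otimes h_1$. By the min–max principle its eigenvalues $\beta_1\ge\beta_2\ge\dots\ge0$ satisfy
$$\beta_j\le\sigma^j,\qquad\beta_1\ge\sigma(1-\varepsilon_p/p),\qquad\|B\|_2\le\sigma/s.\tag{3}$$
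Applying (F1) to indicators of cells gives
$$\max\bar K\le p^{2\sigma/(1+\sigma)}\le p^{1-\delta/2}.\tag{4}$$
Finally, $B(x,\cdot)$ is a conditional expectation of $\sum_{j\ge1}\sigma^jh_j(x)H_j$. Therefore
$$\|B(x,\cdot)\|_2^2\le\sum_{j\ge1}\sigma^{2j}h_j(x)^2\le\frac{\sigma^2}{(1-\delta)^2}\bar K_{(1-\delta)^2}(x,x)\le4\sigma^2p^{1-\delta/2}.\tag{5}$$

### A2. Proofs of Lemmas 3.1 and 3.2

*Lemma 3.1.* Put $F=\|B\|_2$ and $\eta^2=\sqrt{pq}/n\le1$. Given $(X_i,Y_i)$, the kernel of $U$ has mean $B(X_i,Y_i)$. Thus $EU=F^2$. Since $1+B\le q$, we have $E[B(X,Y)^2]\le qF^2$. The kernel has second moment at most $pq(1+F^2)+p+q+1$. The variance formula for U-statistics gives
$$\operatorname{Var}U\le C(\eta^2F^2+\eta^4).$$
If $F\ge\eta$, use $|\sqrt{U_+}-F|\le|U-F^2|/F$. Otherwise use $|\sqrt{U_+}-F|\le|U-F^2|^{1/2}$. ∎

*Lemma 3.2.* In the nominal–nominal case, $F(r)^2=\sum_{i,j\ge1}r^{i+j}\langle h_i,h_j\rangle^2$. So $F(r)/r$ is nondecreasing and at least $\|h_1\|_2^2$, which proves the claim.

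In the nominal–continuous case put $a=r/\sqrt{2-r^2}$, so that $a\le1$ and $da/dr\ge1/\sqrt2$. Then $F=\|\mu\|_2$, where
$$\mu(x)=E[2\Phi(aZ)-1\mid\ell(Z)=x].$$
In particular $F\le a$. If $p$ is odd, $\mu$ vanishes on the middle cell, which lies in $[-1/2,1/2]$. Put $b(x)=0$ on that cell and $b(x)=E[2|Z|\phi(Z)\mid\ell(Z)=x]$ on all others.

On every cell, $d|\mu(x)|/da\ge b(x)$ and hence $|\mu(x)|\ge ab(x)$. It follows that $F\,dF/da\ge a\|b\|_2^2$, and so
$$dF/da\ge\|b\|_2^2\ge\big(E[2|Z|\phi(Z);\,|Z|>1/2]\big)^2>0.\qquad∎$$

### A3. Proof of Lemma 4.1

For a uniform permutation $\pi$ and $i,j\ge1$, let $\alpha_{ij}=p^{-1}\sum_xh_i(x)h_j(\pi x)$. We first show that, for all real $t$,
$$Ee^{t\alpha_{ij}}\le\exp(2\cdot3^{i+j}t^2/p),\qquad E\exp\Big(\frac{p\,\alpha_{ij}^2}{16\cdot3^{i+j}}\Big)\le\sqrt2.\tag{6}$$
The argument follows the transport method of Bobkov and Götze (1999).

Let $\nu$ be any law on permutations, and let $D_\nu$ be its divergence from the uniform law. Put $G(x,y)=p\,\nu(\pi x=y)$, a density on $[p]^2$ with uniform margins. By (F3), $E\prod_x\sqrt{G(x,\pi x)}\le1$. The variational formula for $D$ then gives
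$$D_\nu\ge\tfrac12E_\nu\sum_x\log G(x,\pi x)=\tfrac p2\|\Lambda(G)\|_1\ge\tfrac p2\|\sqrt G-1\|_2^2 .$$
By Cauchy–Schwarz, the uniform margins and (F1),
$$|E_\nu\alpha_{ij}|\le\|\sqrt G-1\|_2\,\|(h_i\otimes h_j)(\sqrt G+1)\|_2\le\sqrt{2D_\nu/p}\cdot2\cdot3^{(i+j)/2}.$$
Since $\log Ee^{t\alpha_{ij}}=\sup_\nu(tE_\nu\alpha_{ij}-D_\nu)$, the first bound in (6) follows. The second follows by averaging the first over a centred normal $t$ with variance $p/(8\cdot3^{i+j})$.

*(a)* The Hermite expansion gives
$$1+\chi^2=E\Big(1+\sum_{j\ge1}\sigma^{2j}\alpha_{jj}\Big)^n,$$
where the base is nonnegative. For $\sigma^2\le1/6$ we have $\sum_{j\ge1}(3\sigma^2)^j\le6\sigma^2$. So $1+x\le e^x$, Hölder's inequality and (6) give
$$1+\chi^2\le\exp(72n^2\sigma^4/p)\le e^{72/256}<2.$$

*(b)* Let $(\alpha'_{ij})$ be defined from an independent permutation $\pi'$. Then
$$1+\chi^2=E(1+S)^n,\qquad S=\sum_{i,j\ge1}\sigma^{i+j}\alpha_{ij}\alpha'_{ij}\ge-1.$$
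Since $2\alpha\alpha'\le\alpha^2+\alpha'^2$,
$$1+\chi^2\le\Big[E\exp\Big(\sum_{i,j}c_{ij}\frac{p\,\alpha_{ij}^2}{16\cdot3^{i+j}}\Big)\Big]^2,\qquad c_{ij}=\frac{8n}p(3\sigma)^{i+j}.\tag{7}$$
Under the hypothesis, $\sum c_{ij}\le128n\sigma^2/p\le1$. Convexity and (6) bound the bracket by $\sqrt2$.

*(c)* We need the sharp tail of $\alpha_{11}$. For $0<r<1$, apply (F4) to $\bar K_r/p$ and use (3):
$$E\prod_x\bar K_r(x,\pi x)\le C_r:=\prod_{j\ge1}(1-r^j)^{-1}.$$
The logarithm of the Gaussian kernel with correlation $r$ is
$$-\tfrac12\log(1-r^2)+\frac{2ruv-r^2u^2-r^2v^2}{2(1-r^2)}.$$
Jensen's inequality on each product of cells therefore gives
$$\sum_x\log\bar K_r(x,\pi x)\ge-\frac p2\log(1-r^2)+\frac{pr(\alpha_{11}-r)}{1-r^2}.$$
By Markov's inequality, $P(\alpha_{11}\ge r)\le C_re^{-pr^2/2}$.

The variable $\alpha_{11}$ is symmetric and $|\alpha_{11}|\le1$. Fix $r_0\in(\lambda^{1/4},1)$. For $0<r\le1$,
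$$P(|\alpha_{11}|\ge r)\le P(|\alpha_{11}|\ge r_0r)\le2C_{r_0}e^{-pr_0^2r^2/2}.$$
Hence $E\exp(\sqrt\lambda\,p\alpha_{11}^2/2)$ is bounded in $p$.

The $(1,1)$ term of the exponent in (7) is at most $\lambda p\alpha_{11}^2/2$. Separate it by Hölder's inequality with exponent $\lambda^{-1/2}$. The other coefficients satisfy $\sum_{i+j\ge3}c_{ij}\le C\sigma$ for $\sigma\le1/12$. If $\sigma_0$ is small, their sum stays below one after multiplication by the conjugate exponent, and (6) applies as in (b). ∎

*Divergence for $\sigma>1/3$.* Both $\pi$ and $\pi'$ fix the top level with probability $p^{-2}$. On that event, $\alpha_{ij}$ has conditional mean $h_i(p)h_j(p)/(p-1)$, so $S$ has conditional mean $B(p,p)^2/(p-1)^2$. The bivariate normal tail gives $B(p,p)=p^{2\sigma/(1+\sigma)+o(1)}$. By Jensen's inequality,
$$1+\chi^2\ge p^{-2}\big(1+p^{4\sigma/(1+\sigma)-2+o(1)}\big)^n .$$
This tends to infinity when $n\asymp p$ and $\sigma>1/3$.

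### A4. Proof of Theorem 3.1

The upper bounds follow from Lemmas 3.1 and 3.2. When the sample size condition of Lemma 3.1 fails, the claimed rate has constant order and $\hat r=0$ suffices.

For the lower bounds, take the largest $\sigma$ allowed in Lemma 4.1(a) or (b). The total variation distance between $P_\sigma$ and $P_0$ is at most $\frac12\sqrt{\chi^2}\le\frac12$. Every estimator therefore satisfies $E_0|\hat r|+E_\sigma|\hat r-\sigma|\ge\sigma/2$, and so $\mathcal R\ge\sigma/4$. ∎

### A5. Proof of Lemma 4.2

The laws coincide at $\sigma=0$, so let $\sigma>0$. Call $(u_a)$ *stratified* if, given a uniform permutation $(x_a)$, the $u_a$ are independent and $u_a$ has law $\gamma$ conditioned on cell $x_a$.

**Step 1: removing the discretization.** Let $P^{\rm str}$ be the law (1) with both sides stratified. By convexity of $D$,
$$D(P^{\rm str}\|P^{\rm perm})\le mp\,\big[I(Z;W)-I(\ell(Z);\ell(W))\big],$$
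where $I$ is mutual information. The bracket equals $I(Z;W\mid\ell(Z))+I(\ell(Z);W\mid\ell(W))$. By data processing and symmetry this is at most $2I(Z;W\mid\ell(Z))$.

Comparing $N(\sigma Z,s^2)$ with $N(\sigma h_1(\ell(Z)),s^2)$ gives $I(Z;W\mid\ell(Z))\le\sigma^2\varepsilon_p/(2ps^2)$. By (2) and Pinsker's inequality, the total variation distance between $P^{\rm str}$ and $P^{\rm perm}$ tends to zero.

**Step 2: changing one side.** Let $v=(v_b)$ be either stratified or i.i.d. We claim that the law (1) with stratified $u$ is contiguous to the law with i.i.d. $u$. Applying this to the rows and then to the columns proves the lemma.

Condition on $v$. Let $R^u$ be the law of a row with latent value $u$, and let $R_l$ be its average over cell $l$. The two conditional laws of the table are those in (F4). Let $A$ be the associated matrix, and put
$$M=\sup_u\frac1p\sum_bK(u,v_b).$$
Each $R_l$ gives the zero row probability at least $e^{-mM}$. Hence $A_{ll'}\ge e^{-2mM}/p$ and $\lambda_2\le1-e^{-2mM}$. By (F4) and $-\log(1-x)\le x/(1-x)$, the conditional divergence $\chi_v^2$ satisfies
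$$\log(1+\chi_v^2)\le e^{2mM}\sum_lA_{ll}.$$

It suffices to show that $M$ and $\sum_lA_{ll}$ are bounded in probability. Indeed, an event of probability $\epsilon$ under i.i.d. $u$ has probability at most $P(1+\chi_v^2>C)+\sqrt{C\epsilon}$ under stratified $u$, for every $C$.

**Step 3: bounding $M$.** Let $M_0$ be the supremum, over half-lines $J$, of $\#\{b:v_b\in J\}/(p\gamma(J))$, and let $t\ge1$.

For i.i.d. $v$, the identity of Daniels (1945) says that the supremum over half-lines of one direction exceeds $t$ with probability $1/t$. For stratified $v$, a half-line contains at most $p\gamma(J)+1$ points. With probability at least $1-2/t$, no half-line with $\gamma(J)<1/(tp)$ contains any point. In both cases $P(M_0>1+t)\le2/t$.

For $u\ge0$, the function $K(u,\cdot)$ increases up to $u/\sigma$, where it takes its maximum $e^{u^2/2}/s$. It is therefore dominated by the nondecreasing function $K(u,\min\{\cdot,u/\sigma\})$, whose $\gamma$-integral is at most
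$$1+e^{u^2/2}\big(1-\Phi(u/\sigma)\big)/s\le1+1/s.$$
The upper level sets of this function are half-lines, and $u<0$ is symmetric. Thus $M\le(1+1/s)M_0$.

**Step 4: bounding the diagonal.** Split $\sum_lA_{ll}=p^{-1}\sum_l\sum_rR_l(r)^2/\bar R(r)$ according to the row $r$.

Since $R_l\le p\bar R$, rows with some entry at least two contribute at most
$$p\,\bar R(\text{some entry}\ge2)\le\frac p2\sum_b\int\big(mK(u,v_b)/p\big)^2\gamma(du).$$
This has mean $m^2/(2s^2)$.

Now take a zero–one row with support $J$ of size $j$. Its probability under $R^u$ is $(m/p)^j\prod_{b\in J}K(u,v_b)$ times a factor in $[e^{-mM},1]$. By Jensen's inequality it contributes at most $e^{mM}(m/p)^jG_j(v_J)$, where
$$G_j(z_1,\dots,z_j)=\frac{\int\prod_iK(u,z_i)^2\,\gamma(du)}{\int\prod_iK(u,z_i)\,\gamma(du)}.$$
The integral $\int G_j\,d\gamma^{\otimes j}$ is one plus the $\chi^2$-information between $Z$ and $j$ conditionally independent copies of $W$. Their mean is sufficient and has squared correlation $j\sigma^2/(j\sigma^2+s^2)$ with $Z$. The integral therefore equals $1+j\sigma^2/s^2$.

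In both designs the $v_b$ are independent, given the permutation if there is one, and their laws sum to $p\gamma$. So
$$E\sum_j(m/p)^j\sum_{|J|=j}G_j(v_J)\le\sum_j\frac{m^j}{j!}\Big(1+\frac j\delta\Big)<\infty.$$
Together with Step 3, this shows that $\sum_lA_{ll}$ is bounded in probability. ∎

### A6. Proof of Theorem 4.1

Constants in this proof depend only on $m$, $\delta$ and $\lambda$.

**Step 1: revealing latent values.** Given $\psi:\mathbb R\to[0,\infty)$, reveal each of the $2p$ latent values $z$ independently with probability $1-e^{-\psi(z)/p}$. Let $\mathcal D_\psi$ consist of the table and the indices and values of the revealed variables. Obtain $\mathcal C_\psi$ from $\mathcal D_\psi$ by deleting row 1 and all record of whether $u_1$ was revealed. Then $\mathcal C_\psi$ is independent of $u_1$.

Define a reference law, with expectation $\mathbb E_\psi$, under which $\mathcal C_\psi$ has its true law and row 1 is an independent vector of i.i.d. $\operatorname{Poi}(m/p)$ entries. Let $L_\psi(u)$ be the density, relative to this law, of $(\mathcal C_\psi,\text{row }1)$ given $u_1=u$. Put
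$$g_\psi(u)=e^{-\psi(u)/p}L_\psi(u),\qquad c_\psi=\int g_\psi\,d\gamma,\qquad J_\psi(u)=\mathbb E_\psi\Lambda(g_\psi(u)).$$
On the event that $u_1$ is not revealed, the data have density $c_\psi$, and $u_1$ has posterior density $g_\psi/c_\psi$ relative to $\gamma$.

Apply the chain rule over the rows. By convexity, conditioning each row on its latent value and on all other rows can only increase its term. Thus
$$D(P^{\rm iid}\|Q)\le p\int J_0\,d\gamma.\tag{8}$$

**Step 2: the recursion.** We claim that if $\psi'\ge\psi+mK(u,\cdot)$, then
$$J_\psi(u)\le\frac{\psi(u)}p+m\,\mathbb E_{\psi'}\Big[c_{\psi'}\Lambda\Big(\frac{Tg_{\psi'}(u)}{c_{\psi'}}\Big)\Big]+\frac mp\int\psi'(v)\Lambda(K(u,v))\,\gamma(dv).\tag{9}$$

Fix $u$. Since $\mathbb E_\psi L_\psi(u)=1$,
$$J_\psi(u)=e^{-\psi(u)/p}\,\mathbb E_\psi\Lambda(L_\psi(u))+\Lambda(e^{-\psi(u)/p}).$$
The last term is at most $\min\{1,\psi(u)/p\}$.

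Given $u_1=u$, generate entry $b$ of row 1 by a Poisson process on $[0,m]$ with the bounded rate $K(u,v_b)/p$. Let $\hat K_b(t)$ be the conditional mean of $K(u,v_b)$ given $\mathcal C_\psi$ and the history of all $p$ processes before time $t$. In this filtration, process $b$ has intensity $\hat K_b(t)/p$.

The log likelihood ratio against processes of rate $1/p$ jumps by $\log\hat K_b(t)$ at an arrival in process $b$. Between arrivals it has drift $-p^{-1}\sum_b(\hat K_b(t)-1)$ (Brémaud, 1981, Chapter VI). Since the row is a function of the processes, taking expectations gives
$$\mathbb E_\psi\Lambda(L_\psi(u))\le\int_0^m\frac1p\sum_bE\Lambda(\hat K_b(t))\,dt.\tag{10}$$
By Jensen's inequality the right side is at most $m\,D(N(\sigma u,s^2)\|\gamma)$. So for every $\psi$,
$$J_\psi(u)\le C(1+u^2).\tag{11}$$

Next, $\mathcal C_\psi$ and the $p$ processes can be simulated from $\mathcal D_{\psi'}$ in an unconditioned copy of the model, with the correct joint law with $(v_b)$. Discard row 1 of the copy and its revelation record, and thin the other revealed row values from rate $\psi'$ to rate $\psi$. Regard column $b$ as revealed when at least one of three independent Poisson counts is nonzero. Their means are
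$$\frac{\psi(v_b)}p,\qquad\frac{mK(u,v_b)}p,\qquad\frac{\psi'(v_b)-\psi(v_b)-mK(u,v_b)}p.$$
For an unrevealed column all three counts are zero. For a revealed column $v_b$ is known, so the counts can be drawn from their conditional law. The first count determines revelation at rate $\psi$. The second, with uniform arrival times, gives process $b$.

Jensen's inequality and the symmetry between rows and columns now give
$$E\Lambda(\hat K_b(t))\le E\Lambda\big(E[K(u,v_b)\mid\mathcal D_{\psi'}]\big)=E\Lambda\big(E[K(u,u_1)\mid\mathcal D_{\psi'}]\big).$$
The last two expressions refer to the unconditioned copy, with $u$ a fixed number. Split the last expectation according to whether $u_1$ is revealed, and use $1-e^{-x}\le x$. Substituting in (10) proves (9).

**Step 3: two bounds for the middle term of (9).** Let $g\ge0$ and $c=\int g\,d\gamma\in(0,\infty)$. By (F2),
$$\int c\,\Lambda(Tg/c)\,d\gamma\le\sigma^2\int\Lambda(g)\,d\gamma.\tag{12}$$
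We also claim that, for every weight $w\ge0$,
$$\int w\,c\,\Lambda(Tg/c)\,d\gamma\le C\int(Tw+\|w\|_2)\Lambda(g)\,d\gamma.\tag{13}$$
The operator $T$ is symmetric, $\Lambda(Tg)\le T\Lambda(g)$, and $\Lambda(c)\le\int\Lambda(g)\,d\gamma$. So it suffices to bound the left side of (13) by
$$C\int w\Lambda(Tg)\,d\gamma+C\|w\|_2\Lambda(c).$$

Suppose $c\ge1/2$. Young's inequality $(x-1)y\le\Lambda(x)+e^y-1-y$, with $y=-\log c$, gives
$$c\Lambda(x/c)=\Lambda(x)+c-1-\log c-(x-1)\log c\le2\Lambda(x)+\frac{(c-1)^2}c\le2\Lambda(x)+6\Lambda(c).$$
This yields the required bound.

Suppose $c<1/2$. Then $c\Lambda(x/c)\le\Lambda(x)+x\log(1/c)$. If $x>c^{-1/2}$, then $x>\sqrt2$ and $x\log(1/c)\le2x\log x\le C\Lambda(x)$. On the remaining set, Cauchy–Schwarz and $\int Tg\,d\gamma=c$ give
$$\log(1/c)\int w\,Tg\,\mathbf 1\{Tg\le c^{-1/2}\}\,d\gamma\le\|w\|_2\,c^{1/4}\log(1/c)\le C\|w\|_2\Lambda(c).$$
This proves (13).

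**Step 4: weights.** For integers $j\ge1$ define
$$w_j(u)=\begin{cases}1,&|u|\le j,\\e^{|u|},&|u|>j,\end{cases}\qquad e_j(u)=e^{|u|}\mathbf 1\{j-1<|u|\le j\},\qquad\kappa_j(v)=m\sup_{|u|\le j}K(u,v).$$
Then $w_t=\mathbf 1_{[-t,t]}+\sum_{j>t}e_j$, and $\kappa_j$ increases with $j$. We have
$$\int w_j\kappa_j\,d\gamma\le Cj,\qquad Te_j+\|e_j\|_2\le Ce^{-\delta j}w_j.\tag{14}$$

For the first bound, note that $\kappa_j(v)\phi(v)=(m/s)\,\phi\big((|v|-\sigma j)_+/s\big)$. This is at most $C$ for $|v|\le j$ and at most $C\phi(\delta v)$ for $|v|>j$.

For the second, $\|e_j\|_2\le Ce^{-j}$. If $|v|\le(1+\delta)j$, then $\sigma|v|\le(1-\delta^2)j$, so
$$Te_j(v)\le e^jP(|Z|>\delta^2j-1)\le Ce^{-j}.$$
If $|v|>(1+\delta)j$, then $Te_j(v)\le e^j\le e^{-\delta j}w_j(v)$. This proves (14).

For $|u|\le j$ we have $K(u,v)\le e^{j^2/2}/s$, and so $\Lambda(K(u,v))\le1+Cj^2K(u,v)$. With (14) this yields
$$\int_{-t}^t\Lambda(K(u,v))\,\gamma(du)\le Ct^2w_t(v),\qquad\int e_j(u)\Lambda(K(u,v))\,\gamma(du)\le Cj^2e^{-\delta j}w_j(v).\tag{15}$$

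**Step 5: iteration.** For integers $i\ge0$ and $t\ge1$, let
$$\Gamma(i,t)=\int w_t\,J_{i\kappa_t}\,d\gamma.$$
By (11), $\Gamma$ is bounded uniformly in $i$ and $t$.

Apply (9) with $\psi=i\kappa_t$. For $|u|\le t$ take $\psi'=(i+1)\kappa_t$. For $j-1<|u|\le j$ with $j>t$, take $\psi'=(i+1)\kappa_j$. Now integrate against $w_t\,d\gamma$.

By (14) and (15), the first and third terms of (9) contribute at most $C(i+1)t^3/p$. In the middle term, $\psi'$ does not depend on $u$ within each range. We may therefore use (12) on $[-t,t]$, and (13) with $w=e_j$ on the other ranges. Together with (14) this gives
$$\Gamma(i,t)\le\lambda\,\Gamma(i+1,t)+C\sum_{j>t}e^{-\delta j}\,\Gamma(i+1,j)+\frac{C(i+1)t^3}p.$$

Choose $t_0$ so that $\lambda'=\lambda+C\sum_{j>t_0}j^3e^{-\delta j}<1$, and put $\Gamma^*(i)=\sup_{t\ge t_0}\Gamma(i,t)/t^3$. Then
$$\Gamma^*(i)\le\lambda'\,\Gamma^*(i+1)+C(i+1)/p.$$
Since $\Gamma^*$ is bounded, iteration gives $\Gamma^*(0)\le(C/p)\sum_{i\ge0}(i+1)\lambda'^{\,i}$. Hence $\int J_0\,d\gamma\le t_0^3\,\Gamma^*(0)\le C/p$, and (8) completes the proof. ∎

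### A7. Proof of Theorem 3.2

It is enough to prove contiguity along subsequences on which $\sigma$ converges to a limit $\sigma_*$. If $\sigma_*=0$, apply Lemma 4.1(c).

If $\sigma_*>0$, choose a constant $m$ with $\limsup n/p<m<\sigma_*^{-2}$. Lemma 4.2 and Theorem 4.1 give $P^{\rm perm}\triangleleft P^{\rm iid}\triangleleft Q$.

Under both $P^{\rm perm}$ and $Q$, the total count is $\operatorname{Poi}(mp)$, independently of the labellings. It is at least $n$ with probability tending to one. On that event, list the observations in random order and keep the first $n$. This produces $P_\sigma$ from $P^{\rm perm}$ and $P_0$ from $Q$. Applying the same randomized map to both laws preserves contiguity. ∎

### A8. Proofs of Theorem 3.3 and Corollary 3.1

The statistic $V$ is invariant under relabelling, so take both labellings to be the identity. The Poisson sample size exceeds $n$ with probability tending to zero. We may therefore assume that
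$$\tilde N_{ab}=B(a,b)+\xi_{ab},$$
where the $\xi_{ab}$ are independent and centred, with variance $p\bar K(a,b)/m$.

Put $\rho=\max\{\sigma,m^{-1/2}\}$. The average defining $V$ has $(1-o(1))p^{2k}$ terms, and $(2k)!\,C^k=p^{o(1)}$ for every constant $C$. Let $B_t$ be the $t$-fold kernel product of $|B(x,y)|$. By (3) and (5), $\|B_t\|_2\le(\sigma/s)^t$, and for $t\ge2$,
$$\operatorname{tr}B_t\le(\sigma/s)^t,\qquad\max_xB_t(x,x)\le4p^{1-\delta/2}(\sigma/s)^t.$$

**Mean.** The average of the products of $B$ over all index sequences, distinct or not, is $\sum_j\beta_j^{2k}$. By (3) this equals $(1+o(1))\sigma^{2k}$.

There are at most $k^2$ possible coincidences between two rows or two columns. Each cuts the cycle into two loops of lengths $t$ and $2k-t$, both at least two. Its contribution is at most
$$p^{-2}\sum_xB_t(x,x)B_{2k-t}(x,x)\le4p^{-\delta/2}(\sigma/s)^{2k}$$
in absolute value. Hence $EV=(1+o(1))\sigma^{2k}$.

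**Variance.** Write $V-EV=\sum_IV_I$, where $I$ is the nonempty set of edges of the $2k$-cycle that carry a factor $\xi$. Products of $\xi$ over different sets of table entries are orthogonal.

If $I$ is the whole cycle, each product occurs for $2k$ index sequences. For large $p$ this gives
$$EV_I^2\le8k\,m^{-2k}\operatorname{tr}\bar K^{2k}\le Ck\,m^{-2k}.$$

Otherwise $I$ has $r$ edges forming $c\ge1$ arcs. The arcs have $r+c$ vertices and are separated by gaps of lengths $t_1,\dots,t_c$, with sum $2k-r$. For a given assignment of the arc vertices, the coefficient of the product of $\xi$ has absolute value at most
$$2p^{-r-c}\prod_iB_{t_i}(\text{endpoints of gap }i).$$
Each product arises from at most $(2k)!$ assignments, and its variance is $(p/m)^r$ times the product of $\bar K$ over the arcs.

Averaging over the interior vertices of an arc gives a kernel power of $\bar K$, whose entries are at most $p^{1-\delta/2}$ by (4). The remaining average over the endpoints factorizes over the gaps. Thus
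$$EV_I^2\le4(2k)!\,m^{-r}p^{-c\delta/2}(\sigma/s)^{2(2k-r)}\le p^{-\delta/2+o(1)}\rho^{4k}.$$
There are at most $4^k$ sets $I$, so the standard deviation of $V$ is at most $C\sqrt k\,m^{-k}+o(\rho^{2k})$.

**Conclusion.** By Chebyshev's inequality, with probability tending to one uniformly in $\sigma$,
$$|V-\sigma^{2k}|\le k\,m^{-k}+\rho^{2k}/2.$$
On this event $\hat r_2\le(k+2)^{1/(2k)}\rho$. If $\sigma^{2k}\ge4km^{-k}$, then $\rho=\sigma$ and $V\ge\rho^{2k}/4$. If not, $\hat r_2\ge m^{-1/2}\ge(4k)^{-1/(2k)}\rho$. Since $k\to\infty$ and $mp/n\to1$, Theorem 3.3 follows. ∎

The first part of Corollary 3.1 is immediate from Theorem 3.3. For the second, Theorem 3.2 gives $E_\sigma\min\{|\hat r|,1\}\to0$. For each $p$, choose labellings for which this expectation is at most its average over labellings. ∎
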